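\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Counting Feedback Nash Equilibria by Convexity in Symmetric Scalar
Discounted $N$-Player Linear Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Cavalagli,
Bemporad, and Zanon on the number of linear feedback Nash equilibria (FNE) in
symmetric scalar discounted linear quadratic games with $N\geq2$ players,
positive weights, and nonzero open-loop coefficient. The original theorem
relies on an unproved assumption about the roots of $N-1$ scalar equations. We
show that each equation asks for a level set of a strictly convex function.
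This removes the assumption and turns the original upper bound into an exact
count. In particular, there are $2^N-2$ distinct non-symmetric FNE strictly
above the known threshold, while at the threshold itself this number is reached
only by counting coincident solutions. Existence, uniqueness, and a corrected
closed form of the symmetric FNE are also obtained.
\end{abstract}

\begin{IEEEkeywords}
Linear quadratic games, feedback Nash equilibrium, equilibrium multiplicity,
convexity
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} a linear quadratic (LQ) dynamic game~\cite{basar}, several
players act on one linear system, each minimizing a quadratic cost of its own.
Over an infinite horizon, such a game can have many feedback Nash equilibria
(FNE), even when the state is scalar and the players are identical. For scalar
differential games, the bound $2^N-1$ on their number appears
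in~\cite{engwerda1999}, and a geometric classification in~\cite{engwerda2016}.
In discrete time, the two-player game is analyzed by geometric arguments
in~\cite{nortmann2023}, by Gr\"obner bases in~\cite{salizzoni}, and with
discounting in~\cite{twoplayer}. The undiscounted $N$-player game is treated
in~\cite{nortmann2025} through the graphs of auxiliary functions.

The closest work is that of Cavalagli, Bemporad, and Zanon~\cite{source}. Their
main theorem~\cite[Thm.~4.3]{source} bounds the number of non-symmetric FNE of
the symmetric discounted game. It also gives an explicit condition for having
$2^N-2$ of them, which is necessary when $N$ is even. The proof factors the
first-order conditions into two branches, studies the extrema of each, derives
a feasibility interval, and squares the remaining equation. It arrives at
scalar equations $\Phi_p(k)=0$, whose number of roots is then postulated on
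numerical grounds~\cite[Assumption~4.2]{source}.

We prove the theorem without that assumption, for $N\geq2$, positive weights,
and nonzero open-loop coefficient. Two observations shorten the argument.
First, the signs of all gains can be read off before any equation is solved, so
the branch analysis, the feasibility interval, and the squaring are not needed.
Second, on the relevant half-line $\Phi_p$ is, up to sign, a sum of three
convex terms and a constant. One double count then gives the exact number of
FNE. The sign information also reduces existence and uniqueness of the
symmetric FNE~\cite[Thm.~4.1]{source} to two immediate evaluations of a cubic.
Two details of~\cite{source} need amending. The threshold inequality must be
strict if distinct equilibria are counted, and the constants printed in the
closed form of the symmetric FNE must be recomputed.

Several ingredients are borrowed. Reducing the game to scalar equations through
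the closed-loop coefficient follows~\cite{engwerda2016,nortmann2025}. The
pairing of the gains $k$ and $\sigma/k$, the functions $\Phi_p$ and their
symmetry, the binomial families of equilibria, and the cubic come
from~\cite{source}. No result of these papers is used without proof.

\emph{Notation.} We write $[N]=\{1,\ldots,N\}$, $\lfloor\cdot\rfloor$ for the
integer part, and $\mathbf 1_{\{\cdot\}}$ for the indicator of a condition.
Empty sums are zero.

\section{Problem Statement}
Consider $N\geq2$ players and the scalar system
\begin{equation*}
x_{t+1}=ax_t+\sum_{i=1}^N u_{i,t},\qquad a\neq0.
\end{equation*}
Player $i$ pays $\sum_{t\geq0}\gamma^t r_i(\sigma_ix_t^2+u_{i,t}^2)$, where
$r_i,\sigma_i>0$ and $\gamma\in(0,1]$, and uses a linear feedback
$u_{i,t}=k_ix_t$. These hypotheses are those of~\cite{source} and hold
throughout. For $k=(k_1,\ldots,k_N)$, denote the closed-loop coefficient by
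\begin{equation*}
z=a+\sum_{i=1}^Nk_i .
\end{equation*}
For $x_0\neq0$, the cost of player $i$ is infinite if $\gamma z^2\geq1$.
Otherwise it equals $r_ix_0^2P_i$, where
\begin{equation}\label{eq:P}
P_i=\frac{\sigma_i+k_i^2}{1-\gamma z^2}>0 .
\end{equation}

\begin{definition}
A vector $k\in\mathbb R^N$ is an FNE if, for every $x_0$, no player can lower
its cost by changing only its own gain. An FNE is \emph{stable} if $|z|<1$.
\end{definition}

The following characterization is standard; see~\cite[Prop.~2.2]{source}, and
\cite[Thm.~1]{thommes} for the same completion of squares in matrix form.

\begin{proposition}\label{prop:foc}
The vector $k$ is an FNE if and only if $\gamma z^2<1$ and
\begin{equation}\label{eq:foc}
k_i(1-\gamma z^2)+\gamma z(\sigma_i+k_i^2)=0\qquad\forall i\in[N].
\end{equation}
\end{proposition}
\begin{IEEEproof}
Any player can obtain a finite cost by making $z=0$. Hence $\gamma z^2<1$ at an
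FNE, and $\partial P_i/\partial k_i=0$ gives~\eqref{eq:foc}. Conversely, if
$\gamma z^2<1$, then~\eqref{eq:foc} reads $k_i=-\gamma P_iz$. For every
deviation $d\in\mathbb R$ we then have
\begin{equation*}
\sigma_i+(k_i+d)^2-P_i\bigl(1-\gamma(z+d)^2\bigr)=(1+\gamma P_i)d^2\geq0,
\end{equation*}
so no deviation of finite cost lowers the ratio~\eqref{eq:P}.
\end{IEEEproof}

The change $(a,k)\mapsto(-a,-k)$ preserves all costs and $|z|$. It therefore
suffices to describe the FNE for $a>0$.

\section{The General Setting}
In this section we determine the signs of the gains and use them to
solve~\eqref{eq:foc} for $z$. For $v>0$, let
\begin{equation*}
c_i(v)=\frac12\Bigl(v+\frac{\sigma_i}{v}\Bigr)\geq\sqrt{\sigma_i}.
\end{equation*}

\begin{lemma}\label{lem:sign}
Let $a>0$. Then $k$ is an FNE if and only if
\begin{equation}\label{eq:char}
k_i<0<z,\qquad z^2+2c_i(-k_i)\,z=\frac1\gamma\qquad\forall i\in[N].
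\end{equation}
\end{lemma}
\begin{IEEEproof}
At an FNE, $k_i=-\gamma P_iz$ for all $i$, so $a=z(1+\gamma\sum_iP_i)$. Thus
$z>0$ and $k_i<0$. For any vector with these signs, \eqref{eq:foc} already
implies $\gamma z^2<1$, and dividing it by $-\gamma k_i$ gives the equivalent
equation in~\eqref{eq:char}.
\end{IEEEproof}

If $z\geq1$ in~\eqref{eq:char}, then $1+2\sqrt{\sigma_i}\leq1/\gamma$ for all
$i$. Consequently, every FNE is stable as soon as
\begin{equation}\label{eq:stab}
\max_i\sigma_i>\frac{(1-\gamma)^2}{4\gamma^2},
\end{equation}
which is the standing stability hypothesis of~\cite{source}. We do not
impose~\eqref{eq:stab}. When it holds, all the counts below are also counts of
stable FNE.

\section{The Symmetric Setting}
From now on $\sigma_i=\sigma$ for all $i$, and we write $c$ for $c_i$. An FNE
is \emph{symmetric} if all its gains are equal. Following~\cite{source}, we
call the other FNE \emph{hyperbolic}.

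\begin{theorem}\label{thm:symm}
The symmetric game with $N\geq2$ and $a\neq0$ has exactly one symmetric FNE
$(k_{\mathrm s},\ldots,k_{\mathrm s})$, which is stable if~\eqref{eq:stab}
holds. Its gain is the middle one of the three distinct real roots of
$s^3+Us^2+Bs+D$, where
\begin{equation*}
(U,B,D)=\frac{\bigl((2N-1)a,\ a^2-N\sigma-1/\gamma,\ -a\sigma\bigr)}{N(N-1)}.
\end{equation*}
Explicitly, with $\alpha=U^2-3B$ and $\beta=2U^3-9UB+27D$,
\begin{equation}\label{eq:cardano}
k_{\mathrm s}=-\frac13\Bigl(\omega W+U+\frac{\alpha}{\omega W}\Bigr),
\qquad\omega=e^{-2\pi\mathrm i/3},
\end{equation}
where $W$ is the principal cube root of
$\frac12\bigl(\beta+\mathrm i\sqrt{4\alpha^3-\beta^2}\bigr)$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

This cubic is the one derived in the appendix of~\cite{source}. The constants
printed in~\cite[Eq.~(16)]{source}, which involve $N^2+N$ and $2N+1$, do not
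match it, and~\eqref{eq:cardano} is the corrected expression.

We turn to the hyperbolic FNE. For $p\in[N-1]$ and $v>0$, define
\begin{equation}\label{eq:g}
g_p(v)=pv+(N-p)\frac\sigma v+\sqrt{c(v)^2+\frac1\gamma}-c(v),
\end{equation}
and set
\begin{equation*}
m_p=\inf_{v>0}g_p(v),\qquad
a_*=(N-1)\sqrt\sigma+\sqrt{\sigma+\frac1\gamma}.
\end{equation*}
As we shall see, $g_p(v)$ is the value of $a$ for which $p$ players using $-v$
and $N-p$ players using $-\sigma/v$ are in equilibrium. The next lemma takes
the place of~\cite[Assumption~4.2]{source}.

\begin{lemma}[Convexity]\label{lem:convex}
For every $p\in[N-1]$:
\begin{enumerate}
\item[(a)] $g_p''>0$, and $g_p(v)\to\infty$ as $v\to0$ and as $v\to\infty$.
Hence $g_p(v)=|a|$ has zero, one, or two solutions according as $|a|<m_p$,
$|a|=m_p$, or $|a|>m_p$.
\item[(b)] $m_p\leq a_*$, with equality if and only if $p=N/2$.
\item[(c)] $m_p=m_{N-p}$, and $m_1\leq\dots\leq m_{\lfloor N/2\rfloor}$.
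\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Absorb $-c(v)$ into the first two terms of~\eqref{eq:g}:
\begin{equation*}
g_p(v)=\bigl(p-\tfrac12\bigr)v+\bigl(N-p-\tfrac12\bigr)\frac\sigma v
+\sqrt{c(v)^2+\frac1\gamma}.
\end{equation*}
All three terms are positive. The first is linear and diverges as
$v\to\infty$. The second has positive second derivative and diverges as
$v\to0$. The third is convex, because $c$ is positive and convex, and
$s\mapsto\sqrt{s^2+1/\gamma}$ is increasing and convex for $s>0$.

(b) Since $c(\sqrt\sigma)=\sqrt\sigma$ and $c'(\sqrt\sigma)=0$, we have
$g_p(\sqrt\sigma)=a_*$ and $g_p'(\sqrt\sigma)=2p-N$. By~(a), $\sqrt\sigma$ is
the minimizer exactly when this derivative vanishes.

(c) The identity $g_p(\sigma/v)=g_{N-p}(v)$ gives $m_p=m_{N-p}$. As an infimum
of affine functions of $p$, the sequence $m_p$ is concave. Being symmetric
about $N/2$, it is nondecreasing up to $N/2$.
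\end{IEEEproof}

To compare with~\cite{source}, note that the function
in~\cite[Eq.~(19)]{source} is $\Phi_p(k)=-\sign(k)\,g_p(|k|)-a$ for scalar
$k\neq0$. It has no root with $ak>0$, while for $ak<0$
\begin{equation*}
\sign(-a)\,\Phi_p(k)=|a|-g_p(|k|).
\end{equation*}
On this half-line $\Phi_p$ thus has a single stationary point $\bar k_p$, and
the test $\sign(-a)\Phi_p(\bar k_p)\geq0$ of~\cite[Eq.~(21)]{source} means
$m_p\leq|a|$. The quantities $\hat p$ and $M$ below are therefore those
of~\cite[Thm.~4.3]{source}.

\begin{theorem}\label{thm:main}
Consider the symmetric game with $N\geq2$ and $a\neq0$, and let $H$ be the
number of its distinct hyperbolic FNE. Let $\hat p$ be the largest
$p\in[\lfloor N/2\rfloor]$ with $m_p\leq|a|$, or $0$ if there is none, and let
\begin{equation*}
M=2\sum_{p=1}^{\hat p}\binom Np
-\mathbf 1_{\{\hat p=N/2\}}\binom{N}{\hat p}.
\end{equation*}
\begin{enumerate}
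\item[(i)] $H\leq M$, with equality if and only if
$|a|\notin\{m_1,\ldots,m_{N-1},a_*\}$.
\item[(ii)] $M=2^N-2$ if $|a|\geq a_*$, and $H=2^N-2$ if $|a|>a_*$. Both
conditions are necessary when $N$ is even, and neither is when $N$ is odd.
\item[(iii)] If $|a|=a_*$, then $H=\sum_{1\leq p<N/2}\binom Np$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We may take $a>0$. By~\eqref{eq:char}, at an FNE the number $c(-k_i)$ does not
depend on $i$. Moreover, $c(v)=c(w)$ holds exactly when $w=v$ or $w=\sigma/v$.
A hyperbolic FNE thus has the form
\begin{equation*}
k_i=-v\quad(i\in I),\qquad k_i=-\sigma/v\quad(i\notin I),
\end{equation*}
with $0<v\neq\sqrt\sigma$ and $I\subset[N]$ of size $p\in[N-1]$. It has exactly
two such representations, $(I,v)$ and $([N]\setminus I,\sigma/v)$.

Any vector of this form has $z=a-pv-(N-p)\sigma/v$. By Lemma~\ref{lem:sign}, it
is an FNE if and only if $z$ is the positive root
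$\sqrt{c(v)^2+1/\gamma}-c(v)$ of the quadratic in~\eqref{eq:char}, that is, if
and only if $g_p(v)=a$. Counting the pairs $(I,v)$ gives
\begin{equation}\label{eq:H}
H=\frac12\sum_{p=1}^{N-1}\binom Np n_p,
\end{equation}
where $n_p$ is the number of solutions $v\neq\sqrt\sigma$ of $g_p(v)=|a|$. By
Lemma~\ref{lem:convex}(a) and $g_p(\sqrt\sigma)=a_*$,
\begin{equation}\label{eq:np}
n_p=\mathbf 1_{\{|a|\geq m_p\}}+\mathbf 1_{\{|a|>m_p\}}
-\mathbf 1_{\{|a|=a_*\}}.
\end{equation}
By Lemma~\ref{lem:convex}(c), $m_p\leq|a|$ holds exactly when
$\min(p,N-p)\leq\hat p$, so
\begin{equation}\label{eq:M}
M=\sum_{p=1}^{N-1}\binom Np\mathbf 1_{\{|a|\geq m_p\}}.
\end{equation}

Comparing~\eqref{eq:H} and~\eqref{eq:M} term by term proves~(i). Next, let
$m=\max_pm_p$. The same formulas show that $M=2^N-2$ if and only if
$|a|\geq m$, and that $H=2^N-2$ if and only if $|a|>m$ and $|a|\neq a_*$. By
Lemma~\ref{lem:convex}(b), $m=a_*$ for even $N$ and $m<a_*$ for odd $N$, which
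proves~(ii). Finally, if $|a|=a_*$, then $n_p=1$ for $p\neq N/2$ and $n_p=0$
for $p=N/2$, which proves~(iii).
\end{IEEEproof}

Equations~\eqref{eq:H} and~\eqref{eq:np} give $H$ for every $a\neq0$, including
the exceptional values in~(i).

Theorem~\ref{thm:main} contains~\cite[Thm.~4.3]{source}. Assuming that each
$\Phi_p$ has two admissible roots, the latter states the bound $M$. It also
states that $|a|\geq a_*$ is sufficient, and for even $N$ necessary, for
$2^N-2$ hyperbolic FNE. Only sufficiency at $|a|=a_*$ needs comment. There,
$v=\sqrt\sigma$ solves every equation $g_p(v)=|a|$, but its two gains coincide
and give the symmetric FNE. If this root is not deemed admissible, the
assumption of~\cite{source} excludes $|a|=a_*$. If it is, and roots are counted
with multiplicity, then $n_p$ becomes $2$ whenever $|a|\geq m_p$. The
count~\eqref{eq:H} then equals $M$, and~(ii) gives the claim with the weak
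inequality. For distinct equilibria, (iii) shows that the weak inequality is
not sufficient.

The hyperbolic gains can also be computed by radicals. For $a>0$, writing the
equation in~\eqref{eq:char} as $z(z+2c(v))=1/\gamma$ gives
\begin{multline}\label{eq:quartic}
\bigl(av-pv^2-(N-p)\sigma\bigr)\\
\times\bigl(av-(p-1)v^2-(N-p-1)\sigma\bigr)=v^2/\gamma,
\end{multline}
an equation of degree three or four. The solutions of $g_p(v)=a$ are its
positive roots at which the first factor is positive.

\section{Numerical Results}
We illustrate the threshold on two games that can be solved by hand. Let
$\sigma=1$ and $\gamma=4/5$, so that~\eqref{eq:stab} holds and $a_*=N+1/2$.

For $N=2$ and $a=a_*=5/2$, equation~\eqref{eq:quartic} reduces to
$v(v-1)^2=0$. The only FNE is $(-1,-1)$, so $H=0$ although $M=2$. For every
$|a|>5/2$ we have $H=2$.

For $N=3$ and $a=a_*=7/2$, equation~\eqref{eq:quartic} with $p=1$ reduces to
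$(v-1)(7v^2-17v+4)=0$. The root $v=1$ gives the symmetric FNE, and the root
$(17-\sqrt{177})/14$ is discarded because it gives $z<0$. The remaining root
$v=(17+\sqrt{177})/14$ gives the three permutations of $(-v,-1/v,-1/v)$, in
agreement with~(iii). On the other hand,
$m_1=m_2\leq g_1(3/2)=(21+\sqrt{349})/12<3.31$. Hence all six hyperbolic FNE
exist for $3.31\leq|a|<3.5$, below the threshold.

\section{Conclusions}
In the symmetric scalar discounted LQ game with positive weights and $a\neq0$,
the non-symmetric linear FNE correspond to level sets of $N-1$ strictly convex
functions. This proves the multiplicity theorem of~\cite{source} with no
assumption on the roots and shows that its bound is attained for all but
finitely many values of $a$. It also gives the number of distinct equilibria at
the remaining values, including the threshold $|a|=a_*$.

\appendix[Proof of Theorem~\ref{thm:symm}]
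Let $a>0$ and $z=a+Ns$. By Lemma~\ref{lem:sign}, $(s,\ldots,s)$ is an FNE if
and only if $-a/N<s<0$ and
\begin{equation*}
\mathcal C(s):=sz^2-(s^2+\sigma)z-s/\gamma=0.
\end{equation*}
Expanding gives $\mathcal C(s)=N(N-1)(s^3+Us^2+Bs+D)$. At the ends of the
interval either $z$ or $s$ vanishes, so
\begin{equation*}
\mathcal C(-a/N)=\frac{a}{N\gamma}>0,\qquad\mathcal C(0)=-a\sigma<0.
\end{equation*}
The leading coefficient is positive, so $\mathcal C$ has exactly one root in
each of $(-\infty,-a/N)$, $(-a/N,0)$, and $(0,\infty)$. The symmetric FNE
therefore exists, is unique, and is given by the middle root. Changing the sign
of $a$ changes the sign of all three roots, so the same holds for $a<0$.
Stability under~\eqref{eq:stab} was shown after Lemma~\ref{lem:sign}.

It remains to select the middle root in Cardano's formula. With $y=3s+U$, the
cubic becomes $y^3-3\alpha y+\beta=0$. Its roots are real and distinct, so
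$4\alpha^3>\beta^2$, and the middle root is the only one between the critical
points $\pm\sqrt\alpha$. We have $W=\sqrt\alpha\,e^{\mathrm i\theta}$ with
$0<\theta<\pi/3$. Hence
\begin{equation*}
y=-\Bigl(\omega W+\frac{\alpha}{\omega W}\Bigr)
=-2\sqrt\alpha\cos\Bigl(\theta-\frac{2\pi}3\Bigr)
\end{equation*}
satisfies $|y|<\sqrt\alpha$ and
$y^3-3\alpha y=-2\alpha^{3/2}\cos3\theta=-\beta$. This
proves~\eqref{eq:cardano}.\hfill$\blacksquare$

\end{document}
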